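# A parameter-free Peaceman-Rachford splitting method with optimal sublinear and linear convergence rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Peaceman-Rachford splitting method for minimizing the sum of a closed convex function and a convex function with $L$-Lipschitz gradient, when both proximal mappings are available. We give a closed-form rule for the penalty parameter that uses neither $L$ nor a strong convexity modulus. With two slightly different penalties per iteration and logarithmically many skipped iterations, the method has last-iterate objective error $O(L/t^2)$. If the smooth function is strongly convex with condition number $\kappa\ge4$, the same method converges like $\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^t$, up to a factor polynomial in $\kappa$ and $t$. In high dimension, no linear-span method can improve the order of the first rate or the base of the second, even if it knows all the constants. The rule also applies to the unmodified Peaceman-Rachford and Douglas-Rachford methods for two maximal monotone operators, one of which is strongly monotone and Lipschitz continuous. There it asymptotically attains the best contraction factor that this operator guarantees for a fixed scalar or block penalty.

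**Key words:** Peaceman-Rachford splitting method, convex optimization, self-adaptive penalty parameter, iteration complexity, linear convergence rate.

## 1 Introduction

This paper concerns the convex minimization model

$$\min_{x\in\mathcal R^n}\ F(x)\equiv f(x)+g(x),\tag{1.1}$$

where $f:\mathcal R^n\to(-\infty,+\infty]$ is proper, closed and convex, and $g$ is convex with an $L$-Lipschitz gradient. We assume that a minimizer $x^*$ exists and that the proximal problems of both functions can be solved. A standard example is $l_1$-regularized least squares.

Write (1.1) as $\min\{f(x)+g(y):x=y\}$, with augmented Lagrangian

$$\mathcal L_\mu(x,y,\lambda)=f(x)+g(y)-\langle\lambda,x-y\rangle+\frac1{2\mu}\|x-y\|^2 .$$

The Peaceman-Rachford splitting method (PRSM) [13, 19], with penalties $\mu_k,\eta_k>0$, reads

$$\begin{cases}x^{k+1}=\arg\min_x\mathcal L_{\mu_k}(x,y^k,\lambda^k),\\ \lambda^{k+\frac12}=\lambda^k-(x^{k+1}-y^k)/\mu_k,\\ y^{k+1}=\arg\min_y\mathcal L_{\eta_k}(x^{k+1},y,\lambda^{k+\frac12}),\\ \lambda^{k+1}=\lambda^{k+\frac12}-(x^{k+1}-y^{k+1})/\eta_k.\end{cases}\tag{1.2}$$

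The classical scheme has $\mu_k=\eta_k=\mu$. Goldfarb, Ma and Scheinberg [8] analyzed a variant with a skipping step. Han and Yuan [9] studied the scheme without skipping, giving an ergodic $O(1/t)$ rate for $\mu<1/L$ and a linear rate when $g$ is strongly convex. They also proposed a modification whose parameters do not depend on $L$, and raised the question of rates for monotone operators. Their work leads to the question studied here: how much speed must be given up when the constants of the problem are unknown?

When the constants are known, the attainable rates are well understood. If $g$ is $\gamma$-strongly convex and $\kappa=L/\gamma$, then PRSM with $\mu=1/\sqrt{\gamma L}$ contracts by the factor

$$\rho_\kappa:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},$$

see [7]. Other fixed penalties can require order $\kappa$ iterations instead of $\sqrt\kappa$. Without strong convexity, the known worst-case bounds for fixed penalties are of order $1/t$ [5, 14]. Rates of order $1/t^2$ have been obtained by extrapolation [8], by extrapolation for quadratic $g$ [18] (see also the conjecture in [1]), and for ergodic gaps by step sizes that depend on a known modulus [3, 4].

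In practice the penalty is often adjusted by residual balancing [10] or by spectral estimates [16, 26]. Convergence is usually secured by making the adjustments summable [10, 15, 26], which does not show that they help. Recent work treats the adjustment as online learning. The regret bounds of [25] concern surrogate losses, and [28] learns a scaling of the residual at a fixed penalty. For a class of strongly convex quadratic programs, [27] shows that per-constraint penalties improve the local rate. To our knowledge, no adaptive penalty rule in this literature has been shown to attain the factor $\rho_\kappa$.

Our rule is the following. Let $\Delta y^k=y^{k+1}-y^k$ and $\Delta p^k=\lambda^k-\lambda^{k+1}$, and set

$$\alpha_k=\frac{\|\Delta y^k\|^2}{\|\Delta y^k+\mu_k\Delta p^k\|^2},\quad \beta_k=\frac{\mu_k^2\|\Delta p^k\|^2}{\|\Delta y^k+\mu_k\Delta p^k\|^2},\quad \mu_{k+1}=\mu_k\sqrt{\frac{S_k+\alpha_k}{S_k+\beta_k}},\tag{1.3}$$

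where $S_k$ is a counter of order $k$. The adjustments need not be summable.

The main result is Theorem 5.1. With $R=\|y^0-x^*\|$, one version of (1.2)-(1.3), which is given neither $L$ nor $\gamma$, produces iterates $\hat x^t$ with

$$F(\hat x^t)-F(x^*)\le\frac{CLR^2}{t^2},\qquad\text{and, if }\gamma>0,\ \kappa\ge4,\qquad \|\hat x^t-x^*\|\le(\kappa t)^C\rho_\kappa^{\,t}R .$$

Here $C$ is an absolute constant, and $t$ counts all but logarithmically many skipped iterations. The appendix shows that the order $1/t^2$ and the base $\rho_\kappa$ are optimal among linear-span methods in high dimension.

Parameter-free gradient methods with the optimal orders of complexity, up to constant factors, are known; see, e.g., [11]. The point here is that adaptation loses nothing in the exponent, and that it needs no momentum. For comparison, the optimal factor for gradient methods that know both constants is $1-1/\sqrt\kappa$ [21, 23], whereas $\rho_\kappa\approx1-2/\sqrt\kappa$. Unlike those methods, ours uses the proximal mapping of $g$.

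In Section 3 we find a potential function for (1.2) with variable penalties. For known $L$, it gives the last-iterate bound $3LR^2/(2t(t+1))$. In Section 4 we analyze (1.3) for monotone inclusions with scalar or block penalties. For the unmodified PRSM with strongly convex $g$ and $\kappa\ge16$, this gives $\|x^{t+1}-x^*\|\le11\kappa^2(t+1)\rho_\kappa^{\,t}R$. Section 5 combines the two analyses, and Section 6 concludes.

Several ingredients have precedents. Taking $S_k=0$ in (1.3) gives the ratio $\|\Delta y^k\|/\|\Delta p^k\|$ used in [16], and ratios of averaged squared increments appear as preconditioners in [12]. The three-term form of our potential is familiar from gradient and proximal point methods [20]. The tests in Section 5 are in the spirit of backtracking [2] and of the skipping step in [8].

## 2 Preliminaries

For a positive definite $U$, let $\|u\|_U^2=\langle u,Uu\rangle$. Let $D(u,u')=g(u)-g(u')-\langle\nabla g(u'),u-u'\rangle$. For any $u,u'$, with $\Delta y=u-u'$ and $\Delta p=\nabla g(u)-\nabla g(u')$, we have

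$$\frac{\|\Delta p\|^2}{2L}\le D(u,u')\le\frac L2\|\Delta y\|^2,\qquad D(u,u')\le\langle\Delta y,\Delta p\rangle .\tag{2.1}$$

If $g$ is $\gamma$-strongly convex, then also

$$(\gamma+L)\langle\Delta y,\Delta p\rangle\ge\gamma L\|\Delta y\|^2+\|\Delta p\|^2 .\tag{2.2}$$

These facts are in [17, Theorems 2.1.5 and 2.1.12].

We always start (1.2) with $\lambda^0=-\nabla g(y^0)$. The optimality conditions of the subproblems give

$$p^k:=-\lambda^k=\nabla g(y^k),\qquad s^{k+1}:=\lambda^{k+\frac12}\in\partial f(x^{k+1}).$$

Define the residuals $v^k=s^{k+1}+p^k$ and $w^k=s^{k+1}+p^{k+1}$. Then $x^{k+1}=y^k-\mu_kv^k$ and $y^{k+1}=x^{k+1}-\eta_kw^k$, so that

$$\Delta y^k=-(\mu_kv^k+\eta_kw^k),\qquad\Delta p^k=w^k-v^k .\tag{2.3}$$

In the same way, the monotonicity of $\partial f$ at $x^{k+1}$ and $x^{k+2}$ reads

$$\langle v^{k+1}-w^k,\ \mu_{k+1}v^{k+1}+\eta_kw^k\rangle\le0 .\tag{2.4}$$

If $\Delta y^k=0$, then $\Delta p^k=0$ and $v^k=0$, so $x^{k+1}=y^k$ solves (1.1) and we stop. Otherwise (1.3) is well defined, because $\langle\Delta y^k,\Delta p^k\rangle\ge0$.

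Since $v^k+\nabla g(x^{k+1})-\nabla g(y^k)\in\partial F(x^{k+1})$, a $\gamma$-strongly convex $g$ gives

$$\gamma\|x^{k+1}-x^*\|\le(1+L\mu_k)\|v^k\| .\tag{2.5}$$

**Lemma 2.1.** *Suppose $\eta_k\le\min\{\mu_k,\mu_{k+1}\}$. Then $\|v^{k+1}\|\le\|w^k\|$. Moreover, with the index $k$ omitted,*

$$(\mu+\eta)(\|v\|^2-\|w\|^2)=2\langle\Delta y,\Delta p\rangle-(\mu-\eta)\|\Delta p\|^2,\tag{2.6}$$

$$(\mu+\eta)\|w\|=\|\Delta y-\mu\Delta p\|,\qquad(\mu+\eta)\|v\|\ge\frac\eta\mu\|\Delta y+\mu\Delta p\| .\tag{2.7}$$

*Proof.* For vectors $a,b$ and scalars $h,h_+$,

$$2\langle b-a,h_+b+ha\rangle=(h_++h)(\|b\|^2-\|a\|^2)+(h_+-h)\|b-a\|^2 .$$

Applied to (2.4), this gives the first assertion. Applied to (2.3), it gives (2.6). By (2.3), $\Delta y-\mu\Delta p=-(\mu+\eta)w$ and $\Delta y+\eta\Delta p=-(\mu+\eta)v$. Finally, $\|(\mu/\eta)\Delta y+\mu\Delta p\|\ge\|\Delta y+\mu\Delta p\|$, because $\mu\ge\eta$ and $\langle\Delta y,\Delta p\rangle\ge0$. □

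## 3 Sublinear convergence rate

In this section we bound the error at the last iterate of (1.2). Smoothness enters only through the two inequalities

$$D(x^{k+1},y^k)\le\frac M4\|x^{k+1}-y^k\|^2,\qquad\|\Delta p^k\|^2\le M\,D(y^k,y^{k+1}).\tag{3.1}$$

They can be checked during the computation, and by (2.1) they hold whenever $M\ge2L$. Define the accumulated penalties

$$T_0=\mu_0,\qquad T_k'=T_k+\eta_k,\qquad T_{k+1}=T_k'+\mu_{k+1}.$$

**Lemma 3.1.** *Let $M>0$. Suppose that for $k=0,\dots,K$, (3.1) holds and*

$$\frac1{\eta_k}\ge\frac1{\mu_{k+1}}+\frac2{T_k'},\qquad M\big(T_k(\mu_k-\eta_k)+2\mu_k\eta_k\big)\le2T_k',\qquad M\mu_k^2\le\frac43T_k .\tag{3.2}$$

*Then for every $z\in\operatorname{dom}f$ and $k\le K$,*

$$\|x^{k+1}-z\|^2+2T_k\big(F(x^{k+1})-F(z)\big)+\frac13T_k^2\|v^k\|^2\le\|y^0-z\|^2 .\tag{3.3}$$

*Proof.* Introduce the values of the two linearized models,

$$\ell_k=f(x^{k+1})+g(y^k)+\langle p^k,x^{k+1}-y^k\rangle,\qquad \ell_k'=f(x^{k+1})+\langle s^{k+1},y^{k+1}-x^{k+1}\rangle+g(y^{k+1}).$$

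By convexity,

$$F(z)\ge\ell_k+\langle v^k,z-x^{k+1}\rangle,\qquad F(z)\ge\ell_k'+\langle w^k,z-y^{k+1}\rangle .\tag{3.4}$$

Hence

$$\begin{aligned}\|x^{k+1}-z\|^2&\le\|y^k-z\|^2-2\mu_k(\ell_k-F(z))-\mu_k^2\|v^k\|^2,\\ \|y^{k+1}-z\|^2&\le\|x^{k+1}-z\|^2-2\eta_k(\ell_k'-F(z))-\eta_k^2\|w^k\|^2 .\end{aligned}\tag{3.5}$$

Next we use $g(y^{k+1})-g(y^k)=\langle p^{k+1},\Delta y^k\rangle-D(y^k,y^{k+1})$ and $f(x^{k+2})-f(x^{k+1})\le\langle s^{k+2},x^{k+2}-x^{k+1}\rangle$. They give

$$\begin{aligned}\ell_k'-\ell_k&=-\eta_k\|w^k\|^2-\mu_k\langle w^k-v^k,v^k\rangle-D(y^k,y^{k+1}),\\ \ell_{k+1}-\ell_k'&\le-\mu_{k+1}\|v^{k+1}\|^2-\eta_k\langle v^{k+1}-w^k,w^k\rangle .\end{aligned}\tag{3.6}$$

Define

$$\begin{aligned}V_k&=\|x^{k+1}-z\|^2+2T_k(\ell_k-F(z))+T_k^2\|v^k\|^2,\\ V_k'&=\|y^{k+1}-z\|^2+2T_k'(\ell_k'-F(z))+T_k'^2\|w^k\|^2 .\end{aligned}$$

By (3.5), $V_0\le\|y^0-z\|^2$. We treat the transitions $V_k\to V_k'$ and $V_k'\to V_{k+1}$ together. Let $(a,b,h,h_+,T,\delta)$ stand for, respectively,

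$$\big(v^k,w^k,\mu_k,\eta_k,T_k,D(y^k,y^{k+1})\big)\qquad\text{and}\qquad\big(w^k,v^{k+1},\eta_k,\mu_{k+1},T_k',0\big).$$

In both cases $T\ge h$, and $\langle b-a,h_+b+ha\rangle\le-\delta$ by (2.1), (2.3) and (2.4). By (3.5) and (3.6), the potential increases by at most

$$-h_+^2\|b\|^2-2T\big(h_+\|b\|^2+h\langle b-a,a\rangle+\delta\big)+(T+h_+)^2\|b\|^2-T^2\|a\|^2 =T\big(\langle b-a,\,Tb+(T-2h)a\rangle-2\delta\big).$$

Put $\xi=T(h-h_+)+2hh_+$. Then

$$(h+h_+)\big(Tb+(T-2h)a\big)=2(T-h)(h_+b+ha)+\xi(b-a).$$

The increase is therefore at most

$$\frac T{h+h_+}\Big(\xi\|b-a\|^2-2(T+h_+)\delta\Big).$$

For the first transition this is nonpositive by the second inequalities in (3.1) and (3.2). For the second transition, the first inequality in (3.2) says that $\xi\le0$. Thus $V_k\le\|y^0-z\|^2$.

Finally, $F(x^{k+1})=\ell_k+D(x^{k+1},y^k)$, and

$$2T_kD(x^{k+1},y^k)\le\tfrac12T_kM\mu_k^2\|v^k\|^2\le\tfrac23T_k^2\|v^k\|^2 .$$

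This proves (3.3). □

When $L$ is known, the lemma yields an accelerated method at once.

**Theorem 3.1.** *For (1.1), the scheme (1.2) with $\mu_k=(k+2)/(3L)$ and $\eta_k=(k+1)/(3L)$ satisfies*

$$F(x^t)-F(x^*)\le\frac{3L\|y^0-x^*\|^2}{2t(t+1)},\qquad t\ge1 .$$

*Proof.* Here $T_k=(k+1)(k+2)/(3L)$ and $T_k'=(k+1)(k+3)/(3L)$. Take $M=2L$. The first condition in (3.2) is an equality. The left side of the second equals $2T_k$, and the third reduces to $k+2\le2(k+1)$. Apply (3.3) with $z=x^*$. □

**Remark 3.1.** *The gap between $\eta_k$ and $\mu_k$ damps an oscillation. For $f(x)=|x|$, $g=0$, $\mu_k=\eta_k=\mu$ and $y^0=\mu/2$, one finds $y^k=(-1)^k\mu/2$. So the convergence of $y^k$ asserted in [9, Theorem 3.1] needs an additional hypothesis. We use no result of [9].*

## 4 Linear convergence rate

We now analyze the rule (1.3). The argument does not use function values, so we give it for the inclusion $0\in Ay+By$, with $A$ and $B$ maximal monotone on $\mathcal R^n$.

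Split the coordinates into $m$ blocks. A *block penalty* is a matrix that equals a positive multiple of the identity on each block. Let $U_k=\operatorname{diag}(\mu_{k,i}I)$, $\theta\in(0,1]$ and $p^0\in By^0$. The relaxed PRSM is

$$\begin{cases}x^{k+1}=(I+U_kA)^{-1}(y^k-U_kp^k),\qquad r^k=y^k-x^{k+1},\\ y^{k+1}+U_kp^{k+1}=y^k+U_kp^k-2\theta r^k,\qquad p^{k+1}\in By^{k+1}.\end{cases}\tag{4.1}$$

The second line is one resolvent evaluation of $B$. For $A=\partial f$, $B=\nabla g$, $m=1$ and $\theta=1$, this is (1.2) with $\eta_k=\mu_k$. For $\theta=1/2$ it is the Douglas-Rachford method. If $r^k=0$, then $y^k$ is a solution and we stop.

Let $\Delta p^k=p^{k+1}-p^k$, and define

$$Z_k=\|\Delta y^k+U_k\Delta p^k\|_{U_k^{-1}},\qquad q_k=\frac{\|\Delta y^k-U_k\Delta p^k\|_{U_k^{-1}}}{Z_k}.$$

Given $S_{k,i}>0$, the block form of (1.3) is

$$\alpha_{k,i}=\frac{\|\Delta y_i^k\|^2}{\mu_{k,i}Z_k^2},\qquad\beta_{k,i}=\frac{\mu_{k,i}\|\Delta p_i^k\|^2}{Z_k^2},\qquad\mu_{k+1,i}=\mu_{k,i}\sqrt{\frac{S_{k,i}+\alpha_{k,i}}{S_{k,i}+\beta_{k,i}}} .\tag{4.2}$$

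We also put $\hat S_{k,i}=\sqrt{(S_{k,i}+\alpha_{k,i})(S_{k,i}+\beta_{k,i})}$. Expanding the squares and using monotonicity gives

$$1-q_k^2=\frac{4\langle\Delta y^k,\Delta p^k\rangle}{Z_k^2}\ge0,\qquad\sum_i(\alpha_{k,i}+\beta_{k,i})=\frac{1+q_k^2}2\in\Big[\frac12,1\Big].\tag{4.3}$$

We compare the rule with a fixed block penalty $N=\operatorname{diag}(\nu_iI)$, which the method does not know. For $\rho\in[0,1)$, consider the condition

$$2\langle\Delta y,\Delta p\rangle\ge c\big(\|\Delta y\|^2_{N^{-1}}+\|\Delta p\|_N^2\big),\qquad c=\frac{1-\rho^2}{1+\rho^2}.\tag{4.4}$$

It is equivalent to $\|\Delta y-N\Delta p\|_{N^{-1}}\le\rho\|\Delta y+N\Delta p\|_{N^{-1}}$. So it holds for all differences of points in the graph of $B$ exactly when $2(I+NB)^{-1}-I$ is a $\rho$-contraction in $\|\cdot\|_{N^{-1}}$. In that case the fixed penalty $N$ guarantees the factor $1-\theta+\theta\rho$ for every $A$; cf. [7].

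Such a pair $(N,\rho)$ exists whenever $B$ is strongly monotone and Lipschitz continuous. For $B=\nabla g$, (2.2) gives (4.4) with $N=I/\sqrt{\gamma L}$ and $\rho=\rho_\kappa$.

The next lemma is the key estimate. It shows that the mean of $q_k^2$ is essentially at most $\rho^2$, simultaneously for every admissible $N$.

**Lemma 4.1.** *Let $(\Delta y^k,\Delta p^k)$, $0\le k<t$, be any nonzero pairs satisfying (4.4). Let the penalties follow (4.2), with $0<S_{k+1,i}\le\hat S_{k,i}$. Put*

$$\Phi_k=\sum_iS_{k,i}\Big(\frac{\mu_{k,i}}{\nu_i}+\frac{\nu_i}{\mu_{k,i}}-2\Big),\qquad G_t=\sum_{k<t}\sum_i\ln\frac{\hat S_{k,i}}{S_{k,i}} .$$

*Then*

$$\frac1t\sum_{k<t}q_k^2\le\bar\rho_t^{\,2}:=\rho^2+\frac{(1-\rho^2)(2\Phi_0+G_t)}{2t}.\tag{4.5}$$

*If $\rho>0$, then with $\chi=(1-\rho^2)/(4\rho^2)$,*

$$\prod_{k<t}q_k\le\bar\rho_t^{\,t}\le\rho^t\exp\big(\chi(2\Phi_0+G_t)\big).\tag{4.6}$$

*Proof.* Fix $k$ and $i$, omit these indices, and write $\mu_+=\mu_{k+1,i}$. The rule gives $\hat S\mu_+=(S+\alpha)\mu$ and $\hat S/\mu_+=(S+\beta)/\mu$. Therefore

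$$\hat S\Big(\frac{\mu_+}\nu+\frac\nu{\mu_+}-2\Big)-S\Big(\frac\mu\nu+\frac\nu\mu-2\Big)=\frac{\alpha\mu}\nu+\frac{\beta\nu}\mu-(\alpha+\beta)+\big(\sqrt{S+\alpha}-\sqrt{S+\beta}\big)^2 .$$

For $a,b>0$ we have $(\sqrt a-\sqrt b)^2\le\frac14(a-b)\ln(a/b)$; this is the inequality $\ln z\ge2(z-1)/(z+1)$ for $z\ge1$. Moreover,

$$|\alpha-\beta|\le1,\qquad\Big|\ln\frac{S+\alpha}{S+\beta}\Big|\le2\ln\frac{\hat S}S .\tag{4.7}$$

So the last square is at most $\frac12\ln(\hat S/S)$. By (4.3) and (4.4),

$$\sum_i\Big(\frac{\alpha_{k,i}\mu_{k,i}}{\nu_i}+\frac{\beta_{k,i}\nu_i}{\mu_{k,i}}\Big)=\frac{\|\Delta y^k\|_{N^{-1}}^2+\|\Delta p^k\|_N^2}{Z_k^2}\le\frac{1-q_k^2}{2c}.$$

The brackets in $\Phi_{k+1}$ are nonnegative, and $S_{k+1,i}\le\hat S_{k,i}$. Summing over $i$, we obtain

$$\Phi_{k+1}-\Phi_k\le\frac{1-q_k^2}{2c}-\frac{1+q_k^2}2+\frac12(G_{k+1}-G_k)=\frac{\rho^2-q_k^2}{1-\rho^2}+\frac12(G_{k+1}-G_k).$$

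Summing over $k$ and using $\Phi_t\ge0$ gives (4.5). Then (4.6) follows from the arithmetic-geometric mean inequality and $1+z\le\exp z$. □

The same quantity $G_t$ controls the cost of changing the penalty.

**Lemma 4.2.** *The scheme (4.1)-(4.2) satisfies*

$$\|r^{k+1}\|_{U_{k+1}^{-1}}\le\exp\Big(\frac{G_{k+1}-G_k}2\Big)(1-\theta+\theta q_k)\,\|r^k\|_{U_k^{-1}} .$$

*Proof.* Write $U=U_k$ and $U_+=U_{k+1}$. The mapping $\mathcal C=2(I+UA)^{-1}-I$ is nonexpansive in $\|\cdot\|_{U^{-1}}$, and

$$2r^k=y^k+Up^k-\mathcal C(y^k-Up^k).\tag{4.8}$$

Let $\tilde r$ be the residual at $(y^{k+1},p^{k+1})$ computed with the old penalty $U$. By (4.1) and (4.8),

$$2\tilde r=2(1-\theta)r^k+\mathcal C(y^k-Up^k)-\mathcal C(y^{k+1}-Up^{k+1}).$$

The last difference has norm at most $q_kZ_k=2\theta q_k\|r^k\|_{U^{-1}}$. Hence $\|\tilde r\|_{U^{-1}}\le(1-\theta+\theta q_k)\|r^k\|_{U^{-1}}$.

Now let $r=r^{k+1}$. We have

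$$U^{-1}\tilde r-p^{k+1}\in A(y^{k+1}-\tilde r),\qquad U_+^{-1}r-p^{k+1}\in A(y^{k+1}-r).$$

Monotonicity and the Cauchy-Schwarz inequality give

$$\|\tilde r\|^2_{U^{-1}}+\|r\|^2_{U_+^{-1}}\le\langle\tilde r,(U^{-1}+U_+^{-1})r\rangle\le(\omega+\omega^{-1})\|\tilde r\|_{U^{-1}}\|r\|_{U_+^{-1}},$$

where $\ln\omega=\frac12\max_i|\ln(\mu_{k+1,i}/\mu_{k,i})|$. This quadratic inequality implies $\|r\|_{U_+^{-1}}\le\omega\|\tilde r\|_{U^{-1}}$. By (4.7), $\ln\omega\le\frac12(G_{k+1}-G_k)$. □

**Theorem 4.1.** *Let $A$ and $B$ be maximal monotone. Run (4.1)-(4.2) with $S_{k+1,i}=\hat S_{k,i}$, from any block penalty $U_0$ and any $S_{0,i}\ge\sigma>0$. If the generated increments satisfy (4.4), then for $t\ge1$,*

$$\|r^t\|_{U_t^{-1}}\le\exp(G_t/2)\,(1-\theta+\theta\bar\rho_t)^t\,\|r^0\|_{U_0^{-1}},\qquad G_t\le m\ln\Big(1+\frac t{2m\sigma}\Big).\tag{4.9}$$

*If (4.4) holds on the whole graph of $B$, then $A+B$ has a unique zero $y^*$, and*

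$$\limsup_{t\to\infty}\|y^t-y^*\|^{1/t}\le1-\theta+\theta\rho .\tag{4.10}$$

*Proof.* Multiply the inequalities of Lemma 4.2. The arithmetic-geometric mean inequality, the Cauchy-Schwarz inequality and (4.5) give

$$\prod_{k<t}(1-\theta+\theta q_k)\le(1-\theta+\theta\bar\rho_t)^t .$$

Here $G_t=\sum_i\ln(S_{t,i}/S_{0,i})$, and $\sum_i(S_{t,i}-S_{0,i})\le t/2$ by (4.3). Concavity of the logarithm gives the bound on $G_t$.

Suppose (4.4) holds on the graph. The Peaceman-Rachford mapping with penalty $N$ is then a contraction. Its fixed point gives $y^*$ and $p^*\in By^*$ with $-p^*\in Ay^*$, and $y^*$ is unique because $B$ is strongly monotone. From $U_t^{-1}r^t-p^t\in A(y^t-r^t)$ and monotonicity,

$$\langle y^t-y^*,p^t-p^*\rangle\le\langle U_t^{-1}r^t,y^t-y^*\rangle+\langle r^t,p^t-p^*\rangle .$$

Together with (4.4), this shows that

$$\|y^t-y^*\|=O\big(\|U_t^{-1}r^t\|+\|r^t\|\big).\tag{4.11}$$

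By (4.7), $\mu_{t,i}/\mu_{0,i}$ and its reciprocal are at most $S_{t,i}/S_{0,i}=O(t)$. Since $G_t=O(\ln t)$ and $\bar\rho_t\to\rho$, (4.10) follows from (4.9). □

Thus (4.10) holds with the infimum of $\rho$ over all block penalties. For a scalar penalty the bound can be made explicit.

**Corollary 4.1.** *For (1.1), let $g$ be $\gamma$-strongly convex with $\kappa\ge16$. Run (1.2)-(1.3) with $\eta_k=\mu_k$, $S_0=1/2$ and $S_{k+1}=\hat S_k$. Take $\mu_0=\|u-u'\|/\|\nabla g(u)-\nabla g(u')\|$ for any $u\ne u'$. Then*

$$\|x^{t+1}-x^*\|\le11\kappa^2(t+1)\,\rho_\kappa^{\,t}\,\|y^0-x^*\|,\qquad t\ge1 .$$

*Proof.* We have $\mu_0\in[1/L,1/\gamma]$ and

$$\mu_{k+1}^2=\frac{S_k\mu_k+\alpha_k\mu_k}{S_k/\mu_k+\beta_k/\mu_k}.$$

This fraction lies between $\mu_k^2$ and $\|\Delta y^k\|^2/\|\Delta p^k\|^2$. Hence every $\mu_k$ lies in $[1/L,1/\gamma]$.

Take $\nu=1/\sqrt{\gamma L}$ and $\rho=\rho_\kappa$. Then $\chi=\sqrt\kappa/(\sqrt\kappa-1)^2\le1/2$. Also $2\Phi_0\le\sqrt\kappa+1/\sqrt\kappa-2=1/\chi$ and $G_t\le\ln(t+1)$. Since $r^k=\mu_kv^k$, (4.6) and (4.9) give

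$$\sqrt{\mu_t}\,\|v^t\|\le\exp(1)\,(t+1)\rho_\kappa^{\,t}\sqrt{\mu_0}\,\|v^0\| .$$

The right side of (4.8) vanishes at $(x^*,\nabla g(x^*))$. So $\|r^0\|\le(1+\mu_0L)\|y^0-x^*\|$, and hence $\|v^0\|\le2L\|y^0-x^*\|$. By (2.5), $\|x^{t+1}-x^*\|\le2\kappa\mu_t\|v^t\|$. Combine these bounds with $\sqrt{\mu_t\mu_0}\le1/\gamma$ and $4\exp(1)<11$. □

The rule sees only the increments that actually occur. Its asymptotic rate can therefore be better than the factor computed from the global constants.

**Corollary 4.2.** *For (1.1), let $g$ be strongly convex, and twice continuously differentiable near $x^*$. Let $\kappa_*$ be the infimum, over block penalties $N$, of the condition number of $N^{1/2}\nabla^2g(x^*)N^{1/2}$. Then the method of Theorem 4.1 satisfies*

$$\limsup_{t\to\infty}\|y^t-x^*\|^{1/t}\le1-\theta+\theta\rho_{\kappa_*}.$$

*In particular, if $\theta=1$, $m=n$ and $\nabla^2g(x^*)$ is diagonal, the convergence is R-superlinear.*

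*Proof.* By Theorem 4.1, $y^k\to x^*$. Fix $\rho\in(\rho_{\kappa_*},1)$, and choose $N$ whose condition number $\kappa_N$ has $\rho_{\kappa_N}<\rho$. Apply (2.2) near $x^*$ in the variable $N^{-1/2}y$. It shows that (4.4) holds for a scalar multiple of $N$ at all sufficiently large $k$. Apply (4.9) from such an index onward, use (4.11), and let $\rho\downarrow\rho_{\kappa_*}$. □

**Remark 4.1.** *The block result is asymptotic in nature, since its prefactor is $t^{O(m)}$ for fixed $\rho>0$. A gradient method that competes with the best diagonal preconditioner, up to constant factors and dimension-dependent additive terms, is reported in [22].*

**Remark 4.2.** *Consider $\min\{f(x)+g(y):E_1x+E_2y=b\}$ with solvable subproblems. The alternating direction method of multipliers is (4.1) with $\theta=1/2$, applied to the dual problem [6]. The pair $(y^k,p^k)$ becomes $(\lambda^k,E_2y^k-b)$. If $g$ is strongly convex and smooth and $E_2$ has full row rank, Theorem 4.1 applies with $\rho=\rho_{\kappa'}$, where $\kappa'=\kappa\operatorname{cond}(E_2E_2^T)$.*

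**Remark 4.3.** *Feedback is necessary. Let $f=0$ and $g(x)=\gamma x^2/2$, so that $\kappa=1$, and let $\eta_k=\mu_k$ be fixed in advance. Then $y^{k+1}/y^k=(1-\mu_k\gamma)/(1+\mu_k\gamma)$. Since $\int_0^\infty\ln|(1+z)/(1-z)|\,dz/z=\pi^2/2$, Fatou's lemma gives*

$$\int_0^\infty\liminf_{t\to\infty}\frac1t\ln\frac{|y^0|}{|y^t|}\,\frac{d\gamma}\gamma\le\frac{\pi^2}2 .$$

*So for suitable $\gamma$ the asymptotic factor is arbitrarily close to $1$.*

## 5 A modified PRSM without problem constants and its convergence rates

The schedule of Theorem 3.1 needs $L$, and the analysis of Section 4 needs strong convexity. We now give one method that needs neither and attains both rates.

The method runs in stages. A stage has a starting point $u$ and a parameter $M$. The first stage uses the given initial point and a number $M_0>0$. We assume

$$\gamma\le M_0\le L,\tag{5.1}$$

where $\gamma=0$ in the merely convex case. Any nonzero quotient $\|\nabla g(u)-\nabla g(u')\|/\|u-u'\|$ satisfies (5.1).

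**Modified PRSM.** At the start of a stage, set $x^0=y^0=u$, $\lambda^0=-\nabla g(u)$ and $\mu_0=1/(3M)$. For $k=0,1,\dots$:

1. Perform (1.2) with
$$S_k=\max\Big\{1+\frac k{15},\,3M\mu_k\Big\},\qquad\eta_k=\frac{S_k}{S_k+3}\,\mu_k .\tag{5.2}$$
2. If (3.1) fails, skip this iteration and start a new stage from $x^k$ with parameter $2M$.
3. Otherwise accept $x^{k+1}$ and compute $\mu_{k+1}$ by (1.3).

An iteration costs one proximal step for each function and two values of $g$. Each stage also needs one gradient. Since (3.1) holds for $M\ge2L$, at most $\log_2(4L/M_0)$ iterations are ever skipped. The stage parameters $M_j$ double and never exceed $4L$, so

$$\sum_j\sqrt{M_j}\le\frac{2\sqrt L}{1-2^{-1/2}}<6.83\sqrt L .\tag{5.3}$$

We first analyze a single stage.

**Lemma 5.1.** *Consider a stage started from $u$, and let $R_u=\|u-x^*\|$. For every accepted iteration $k$,*

$$\|x^{k+1}-x^*\|\le R_u,\qquad F(x^{k+1})\le F(u),\qquad F(x^{k+1})-F(x^*)\le\frac{6MR_u^2}{S_k^2}.\tag{5.4}$$

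*Moreover,*

$$S_{k+1}\le\hat S_k,\qquad\|v^k\|\le\frac{\sqrt3R_u}{\mu_kS_k},\qquad\|v^{k+1}\|\le\Big(1+\frac3{S_k}\Big)q_k\|v^k\| .\tag{5.5}$$

*Proof.* We first check the hypotheses of Lemma 3.1. We have $S_0=1$ and $S_k\ge1$. By (4.3),

$$\hat S_k^2\ge S_k^2+S_k/2\ge(S_k+1/15)^2 .\tag{5.6}$$

Also $3M\mu_{k+1}\le S_k\mu_{k+1}/\mu_k\le\hat S_k$. Hence $S_{k+1}\le\hat S_k$, and so

$$\mu_{k+1}S_{k+1}\le\mu_{k+1}\hat S_k=\mu_kS_k+\alpha_k\mu_k .$$

Since $(S_k+\alpha_k)/(S_k+\beta_k)\ge\alpha_k\ge\alpha_k^2$, we have $\alpha_k\mu_k\le\mu_{k+1}$. By induction, $T_k\ge\mu_kS_k$. Using this and $3M\mu_k\le S_k$, we obtain

$$\frac1{\mu_{k+1}}+\frac2{T_k'}\le\frac{1+1/S_k}{\mu_k}+\frac2{\mu_kS_k}=\frac1{\eta_k},$$

$$M\big(T_k(\mu_k-\eta_k)+2\mu_k\eta_k\big)\le\frac{5M\mu_kT_k}{S_k+3}\le2T_k',\qquad M\mu_k^2\le\frac{T_k}3 .$$

So (3.2) holds. Taking $z=x^*$ in (3.3) gives the first bound in (5.4) and the second in (5.5). Taking $z=u$ gives $F(x^{k+1})\le F(u)$; this is trivial if $u\notin\operatorname{dom}f$.

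Since $\eta_k\le\min\{\mu_k,\mu_{k+1}\}$, Lemma 2.1 applies. It gives $\|v^{k+1}\|\le\|w^k\|\le(\mu_k/\eta_k)q_k\|v^k\|$, which is the last bound in (5.5).

It remains to bound the objective error. The penalty need not grow, so (3.3) alone is not enough. We show that whenever the penalty lags behind, the residual decreases to compensate.

Omit the index $k$. By (2.1) and (3.1), $\langle\Delta y,\Delta p\rangle\ge\|\Delta p\|^2/M\ge3\mu\|\Delta p\|^2/S$. Also $\mu-\eta\le3\mu/S$. Therefore (2.6) gives

$$(\mu+\eta)(\|v\|^2-\|w\|^2)\ge\frac{3\mu}S\|\Delta p\|^2=\frac{3\beta}{S\mu}\|\Delta y+\mu\Delta p\|^2\ge\frac{3\beta}{S\mu}(\mu+\eta)^2\|w\|^2,$$

where the last step uses (2.7). Thus $\|v\|^2\ge(1+3\beta/S)\|w\|^2\ge(1+\beta/S)^2\|w\|^2$. Combining this with $\|v^{k+1}\|\le\|w^k\|$, (1.3) and (5.6), we get

$$\frac{\|v^{k+1}\|}{\mu_{k+1}}\le\frac{S_k}{\hat S_k}\cdot\frac{\|v^k\|}{\mu_k}\le\Big(1+\frac1{2S_k}\Big)^{-1/2}\frac{\|v^k\|}{\mu_k}.\tag{5.7}$$

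We claim that $W_k:=S_k^3\|v^k\|/\mu_k\le9\sqrt3M^2R_u$ for every accepted $k$. If $S_k=3M\mu_k$, which includes $k=0$, this follows from (5.5). Otherwise $S_k=1+k/15\le S_{k-1}+1/15$. By convexity and $(16/15)^6<3/2$, we have $(1+z/15)^6\le1+z/2$ on $[0,1]$. With $z=1/S_{k-1}$, (5.7) then gives $W_k\le W_{k-1}$. The claim follows by induction.

Since $3M\mu_k\le S_k$, the claim yields $\|v^k\|\le3\sqrt3MR_u/S_k^2$. Finally, (3.4), (3.1) and (5.5) give

$$F(x^{k+1})-F(x^*)\le R_u\|v^k\|+\frac M4\mu_k^2\|v^k\|^2\le\Big(1+\frac{\sqrt3}{12}\Big)R_u\|v^k\|\le\frac{6MR_u^2}{S_k^2}.\qquad\square$$

**Theorem 5.1.** *Apply the modified PRSM to (1.1), with $M_0$ as in (5.1). Let $R$ be the distance from the initial point to $x^*$. Let $\hat x^t$ be the $t$-th accepted iterate, counted over all stages. At most $\log_2(4L/M_0)$ iterations are skipped, and the following hold for all $t\ge1$.*

*1). With no further assumption,*

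$$F(\hat x^t)-F(x^*)\le\frac{251^2LR^2}{t^2}.$$

*2). If $g$ is $\gamma$-strongly convex and $\kappa=L/\gamma\ge4$, then for an absolute constant $C$,*

$$\|\hat x^t-x^*\|\le(\kappa t)^C\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^tR .$$

*Proof.* Suppose stage $j$ contributes $\tau_j$ of the first $t$ accepted iterations, so that $\sum_j\tau_j=t$. Each stage starts from the last accepted point, or from the initial point if there is none. By (5.4), every stage has $R_u\le R$.

1). Let $\varepsilon=F(\hat x^t)-F(x^*)$. By the second inequality in (5.4), $F(\hat x^t)$ is at most the value at the last of the $\tau_j$ points, for every stage with $\tau_j\ge1$. Since $S_{\tau_j-1}\ge\tau_j/15$, the third inequality gives $\tau_j\sqrt\varepsilon\le\sqrt{1350M_j}\,R$. Summing and using (5.3), we find $t\sqrt\varepsilon\le251\sqrt L\,R$.

2). Consider a stage with parameter $M\in[\gamma,4L]$ and $\tau\ge1$ accepted iterations. We have

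$$\sum_{k<\tau-1}\frac1{S_k}\le15\ln\tau .$$

Since $S_{k+1}\le\hat S_k\le S_k+1/2$, it follows that $G_{\tau-1}\le7.5\ln\tau$. It also follows that $S_k\le1+k/2$, and hence $1+L\mu_{\tau-1}\le\kappa\tau$. By (5.5), $\|v^0\|\le3\sqrt3MR_u\le21LR_u$. So (2.5) and (5.5) give

$$\|x^\tau-x^*\|\le21\kappa^2\tau^{46}R_u\prod_{k<\tau-1}q_k .\tag{5.8}$$

We bound the product in two ways by Lemma 4.1, which applies because $S_{k+1}\le\hat S_k$.

First take $\nu=1/\sqrt{\gamma L}$ and $\rho=\rho_\kappa\ge1/3$. Then $\chi\le4/\sqrt\kappa\le2$, and $\Phi_0\le\mu_0/\nu+\nu/\mu_0\le13\sqrt\kappa$. So $\chi\Phi_0$ is bounded by an absolute constant.

Second, accepted iterations satisfy $2\langle\Delta y,\Delta p\rangle\ge\gamma\|\Delta y\|^2+\|\Delta p\|^2/M$. Thus (4.4) holds with $\nu=1/\sqrt{\gamma M}$ and $c=c_M:=\frac12\sqrt{\gamma/M}\le\frac12$. The corresponding $\rho$ lies in $[1/\sqrt3,\exp(-c_M)]$, and $\chi\le c_M$. Also $\Phi_0\le1/3+3/(2c_M)$, so $\chi\Phi_0$ is again bounded by an absolute constant.

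Insert both bounds from (4.6) into (5.8), and recall (5.4). For an absolute constant $C_1$ and $K=(\kappa t)^{C_1}$, we get

$$\|x^\tau-x^*\|\le\min\{1,\ K\rho_\kappa^{\,\tau},\ K\exp(-c_M\tau)\}\,R_u .$$

Let $\zeta=\min\{1,\ln(1/\rho_\kappa)/c_M\}$. The minimum above is at most $K^\zeta\rho_\kappa^{\,\tau}$. This is clear if $\zeta=1$. If $\zeta<1$, use $\min\{1,a\}\le a^\zeta$ with $a=K\exp(-c_M\tau)$.

Since $\ln(1/\rho_\kappa)\le4/\sqrt\kappa$, we have $\zeta\le8\sqrt{M/L}$. By (5.3), the exponents $\zeta$ of all stages sum to at most $55$. Multiplying over the stages gives $\|\hat x^t-x^*\|\le K^{55}\rho_\kappa^{\,t}R$. □

**Remark 5.1.** *Since $\ln(1/\rho_\kappa)\ge2/\sqrt\kappa$, part 2) gives $\|\hat x^t-x^*\|\le\varepsilon R$, for $\varepsilon\le1/3$, after*

$$\tfrac12\sqrt\kappa\,\ln(1/\varepsilon)+O\big(\sqrt\kappa\,\ln(\kappa\ln(1/\varepsilon))\big)$$

*iterations. The absolute constants in Theorem 5.1 are large and have not been optimized. If $g$ is known to be strongly convex, Corollary 4.1 gives a simpler method with a much smaller prefactor.*

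## 6 Conclusion

For the model (1.1), PRSM can select its own penalty and still attain the optimal rates of a method that knows the problem constants. One scheme has last-iterate error $O(1/t^2)$ and, when $g$ is strongly convex with $\kappa\ge4$, the linear factor $\rho_\kappa$ up to a polynomial prefactor. The linear analysis extends to block penalties and to monotone inclusions in which one operator is strongly monotone and Lipschitz continuous.

We do not know whether the polynomial prefactor can be removed. We have also not proved a linear rate when only $f$ is strongly convex, or convergence of the rule for two arbitrary maximal monotone operators.

## Appendix: Optimality of the rates

For completeness we record the lower bounds. The example is Nesterov's chain [17, Section 2.1], divided between two functions as in [24].

A *linear-span method* starts from $0$. It may evaluate $\nabla g$ and the proximal mappings of $f$ and $g$, with arbitrary positive penalties. Its queries and its output must lie in the span of the answers received so far.

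**Theorem.** *Let $0\le\gamma<L$, $t\ge1$ and $n=4t$. There is an instance of (1.1), with $g$ $\gamma$-strongly convex, on which the output $x$ of every linear-span method using at most $t$ proximal steps for $f$ satisfies*

$$\|x-x^*\|\ge\tfrac12\rho_\kappa^{\,t}\|x^*\|\quad\text{if }\gamma>0,\qquad F(x)-F(x^*)\ge\frac{L\|x^*\|^2}{16\,t(t+1)}\quad\text{if }\gamma=0 .$$

*Proof.* Put $\rho=\rho_\kappa$ if $\gamma>0$, and $\rho=1$ otherwise. Let $f$ be the indicator function of $\{x:x_{2i-1}=x_{2i},\ 1\le i\le2t\}$, and let

$$g(x)=\frac\gamma2\|x\|^2+\frac{L-\gamma}4\Big((x_1-1)^2+\sum_{i=1}^{2t-1}(x_{2i}-x_{2i+1})^2+(1-\rho)x_{4t}^2\Big).$$

The Hessian of $g$ has its spectrum in $[\gamma,L]$. Since $\rho+1/\rho=2(L+\gamma)/(L-\gamma)$, the optimality conditions give $x^*_{2i-1}=x^*_{2i}=\rho^i$.

Let $X_j$ be the span of the first $j$ coordinate vectors. Proximal steps for $f$ preserve each $X_{2i}$. Gradients and proximal steps for $g$ preserve each $X_{2i+1}$. Hence $x\in X_{2t+1}$, and

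$$\|x-x^*\|^2\ge\sum_{i=t+1}^{2t}\rho^{2i}=\rho^{2t}\sum_{i=1}^t\rho^{2i}\ge\frac14\rho^{2t}\|x^*\|^2 .$$

If $\gamma=0$, then $F(x^*)=0$ and $\|x^*\|^2=4t$. A feasible $x\in X_{2t+1}$ has $x_{2t+1}=0$, so the Cauchy-Schwarz inequality gives $F(x)\ge L/(4(t+1))$. □
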